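\documentclass[aps,pra,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{hyperref}

\newcommand{\im}{\mathrm{i}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\CMl}{\mathbf{CM}^{(\mathrm{lin})}}
\newcommand{\OMl}{\mathbf{OM}^{(\mathrm{lin})}}
\newcommand{\CMb}{\mathbf{CM}^{(\mathrm{bi})}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\prf}{\medskip\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Identifiability of Open Quantum Systems Sampled below the Aliasing Limit:\\ An Elementary Proof}
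\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Hamiltonian and the decoherence rates of an open quantum system usually have to be inferred from measurements at discrete times. Parvaiz \emph{et al.}\ gave rank conditions under which this inference is unique, for finite-dimensional master equations with constant drift and dissipation, known preparations, observables and controls, and noise-free uniform samples below the aliasing limit. We give a simpler, self-contained proof of their two main results. For autonomous systems, either full tomography with controllability, or a spanning set of preparations with observability, implies identifiability. For pulsed systems with full tomography, a bilinear reachability condition is sufficient, and it is necessary when the Kossakowski matrix ranges over all Hermitian matrices allowed by the aliasing limit. Sufficiency in every case comes from one statement about invariant subspaces, proved by removing one eigenvector at a time. Necessity comes from counting unknowns. The argument needs no matrix logarithm, Jordan form, polynomial interpolation or structure constants.
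\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Calibrating a quantum device requires a model of both its coherent motion and its noise. For Markovian noise the standard model is the Gorini--Kossakowski--Sudarshan--Lindblad (GKSL) equation \cite{GKS,Lindblad}. Fitting this equation to data is meaningful only if different parameter values predict different data, which is the question of identifiability.

Burgarth and Yuasa \cite{BurgarthYuasa} studied this question up to similarity transformations, and Zhang and Sarovar \cite{ZhangSarovar} recovered open-system parameters from time traces of observables. On the classical side, the preservation of controllability under sampling goes back to Kalman, Ho and Narendra \cite{KHN}; see also Hautus \cite{Hautus} and, for bilinear systems, Sontag \cite{SontagChow}. For linear systems with a measured state, Stanhope \emph{et al.}\ \cite{Stanhope} related identifiability to confinement of the trajectory in an invariant subspace. Ulusarslan \emph{et al.}\ \cite{Ulusarslan} recently showed that, with additive inputs, an informative experiment determines the dynamics on a reachable subspace and leaves it free elsewhere. Petrica and Popescu \cite{Petrica} characterized local identifiability from one uniformly sampled trajectory, using the derivative of the matrix exponential.

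The closest work is that of Parvaiz \emph{et al.}\ \cite{Parvaiz}, whose Results~1 and~2 we reprove. These give rank conditions for autonomous and for pulsed GKSL systems, assuming exact samples, a known experimental setup and a bound on the frequencies that excludes aliasing. Their proof inverts the exponential. It imports from the theory of matrix functions \cite{Higham} that the principal logarithm is the only logarithm with spectrum in a strip, and that it is a polynomial in its argument. These facts are usually established with the Jordan form and Hermite interpolation. The proof then reconstructs the propagator in each of three cases, and passes to the physical parameters through a matrix of structure constants.

We bypass the logarithm. A short induction shows that, below the aliasing limit, a subspace invariant under a propagator is invariant under its generator. Applied to one system, this shows that the sampled states span the reachable space. Applied to the diagonal in the direct sum of two candidate systems, it shows that equal propagators have equal generators on that space. This settles the driven case and the first autonomous case together, and the second autonomous case is the transpose of the first. Necessity is a count of unknowns, and the physical parameters are read off from one trace identity. All of these steps are proved below.

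The contribution is the proof. The results belong to Ref.~\cite{Parvaiz}, and the lemmas state classical facts or easy consequences of them; the sources of the individual ideas are given where they are used.

Section~\ref{sec:background} fixes notation, and Sec.~\ref{sec:view} writes the sampled master equation as a dynamical system. Section~\ref{sec:ident} contains the proofs. A qubit example in Sec.~\ref{sec:example} shows the role of the hypotheses.

\section{Background}\label{sec:background}

\subsection{Open Quantum Systems}

Let $N\ge2$ be the Hilbert-space dimension, put $n=N^2-1$, and fix traceless Hermitian matrices $F_1,\dots,F_n$ with $\Tr[F_jF_k]=\delta_{jk}$. The GKSL generator is
\begin{equation}\label{eq:gksl}
\begin{aligned}
\cL(\rho)={}&-\im[H_0,\rho]\\
&+\sum_{j,k=1}^n\gamma_{jk}\Big(F_j\rho F_k-\tfrac12\{F_kF_j,\rho\}\Big),
\end{aligned}
\end{equation}
where $H_0=\sum_j\theta_jF_j$. The unknowns are $\vec\theta\in\R^n$ and the Kossakowski matrix $\gamma\in\Herm(n)$, both constant in time. Together they form a real vector space of dimension $n+n^2$. Complete positivity corresponds to $\gamma\succeq0$, which we do not impose unless we say so. With known control Hamiltonians $H_1,\dots,H_m$ and real amplitudes $u_k(t)$, the state obeys
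\begin{equation}\label{eq:controlled}
\dot\rho=\cL(\rho)-\im\sum_{k=1}^m u_k(t)[H_k,\rho].
\end{equation}

\subsection{Elements of system identification}\label{sec:sysid}

A bilinear system on $\R^d$ has the form
\begin{equation}\label{eq:bds}
\dot{\vec x}=\Big(\bA+\sum_{k=1}^m u_k(t)\bN_k\Big)\vec x,\qquad \vec y=\bC\vec x .
\end{equation}
The available initial states, or preparations, are the columns of a matrix $\bB\neq0$. The autonomous linear system is the case $m=0$.

Given finitely many $d\times d$ matrices $\bX_i$, let $V_k$ be the span of the vectors obtained by applying at most $k$ of them, with repetition, to a column of $\bB$. Then $V_{k+1}=V_k+\sum_i\bX_iV_k$, so the dimension starts at one or more and grows strictly until $V_k$ is invariant under every $\bX_i$. Hence
\begin{equation}\label{eq:chain}
V_{d-1}=\begin{array}{l}\text{the smallest subspace that contains the}\\ \text{columns of $\bB$ and is invariant under all $\bX_i$.}\end{array}
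\end{equation}

For the matrices $\bA,\bN_1,\dots,\bN_m$ we call this subspace the \emph{reachable space} $\cR$. The controllability matrix $\CMb$ has as columns the vectors that define $V_{d-1}$, so it has full rank exactly when $\cR=\R^d$. For $m=0$ it is
\begin{equation}
\CMl=\begin{bmatrix}\bB&\bA\bB&\cdots&\bA^{d-1}\bB\end{bmatrix}.
\end{equation}
The observability matrix $\OMl$ is the transpose of the controllability matrix of the pair $(\bA^\top,\bC^\top)$.

\section{The Sampled Master Equation as a Dynamical System}\label{sec:view}

Expand Hermitian matrices in the basis $F_1,\dots,F_n,\id/N$. The coordinates of $\rho$ are the coherence vector $x_j=\Tr[F_j\rho]$ and the trace $x_{n+1}=\Tr\rho$. Let $\bA=\bA(\vec\theta,\gamma)$ and $\bN_k$ be the matrices of $\cL$ and $-\im[H_k,\cdot\,]$ in this basis. These maps send Hermitian matrices to traceless Hermitian matrices, so $\bA$ and $\bN_k$ are real and have zero last row. Equation~\eqref{eq:controlled} is now Eq.~\eqref{eq:bds} with $d=n+1$, which is the augmented form of Ref.~\cite{Parvaiz}. The rows of $\bC$ are the measured observables, including the trace. Full tomography means that $\bC$ has full column rank.

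Samples are taken at $t_k=k\Delta t$. During each interval, either no control is on (setting $c=0$), or only the $c$-th control is on, with a known amplitude $\alpha\ne0$. With $\bN_0=0$, the generator and propagator of setting $c$ are
\begin{equation}
\bG_c=\bA+\alpha\bN_c,\qquad \bPhi_c=e^{\Delta t\,\bG_c}.
\end{equation}
A \emph{pulse sequence} is a finite list of settings $c_0,c_1,\dots$, and it produces the states $\vec x(t_{k+1})=\bPhi_{c_k}\vec x(t_k)$. Since $\bG_0=\bA$ and $\alpha\neq0$, the families $\bG_0,\dots,\bG_m$ and $\bA,\bN_1,\dots,\bN_m$ have the same invariant subspaces.

We call $\bA$, or its parameters, \emph{admissible} if
\begin{equation}\label{eq:strip}
|\mathrm{Im}\,\lambda|<\pi/\Delta t\quad\text{for all eigenvalues $\lambda$ of all $\bG_c$.}
\end{equation}
This is the aliasing limit. Eigenvalues vary continuously, so the admissible parameters form an open subset of $\R^n\times\Herm(n)$.

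\section{Identifiability of the Master Equation}\label{sec:ident}

Throughout, $\bB$, $\bC$ and the $\bN_k$ are known and the samples are exact. An admissible pair $(\vec\theta,\gamma)$ is \emph{identifiable} from a set of samples if no other admissible pair produces them. Quantities belonging to a competing pair carry a prime. We first recover the parameters from $\bA$, and then $\bA$ from the samples.

\subsection{Recovering the Parameters from the Generator}

\stmt{Lemma 1.} The linear map $(\vec\theta,\gamma)\mapsto\bA$ is a bijection from $\R^n\times\Herm(n)$ onto the real $(n+1)\times(n+1)$ matrices with zero last row.

\prf The matrix $\bA$ determines $\cL$ on Hermitian matrices, and hence on all matrices by complex linearity. Fix an orthonormal basis $|1\rangle,\dots,|N\rangle$ and consider
\begin{equation}
S(U,W)=\sum_{a,b=1}^N\langle a|\,U\,\cL\big(|a\rangle\langle b|\big)\,W\,|b\rangle .
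\end{equation}
A term $P\rho Q$ of $\cL(\rho)$ contributes $\Tr[UP]\,\Tr[QW]$ to this sum. Write Eq.~\eqref{eq:gksl} as
\[
\cL(\rho)=\sum_{j,k}\gamma_{jk}F_j\rho F_k+J\rho+\rho J^\dagger,
\]
where $J=-\im H_0-K/2$ and $K=\sum_{j,k}\gamma_{jk}F_kF_j$ is Hermitian. Because the $F_j$ are traceless and orthonormal, $S(F_j,F_k)=\gamma_{jk}$ and $S(F_j,\id)=N\Tr[F_jJ]$. Since $\Tr[F_jK]$ is real,
\begin{equation}\label{eq:inverse}
\gamma_{jk}=S(F_j,F_k),\qquad \theta_j=-\frac1N\,\mathrm{Im}\,S(F_j,\id).
\end{equation}
The map is therefore injective, and both spaces have dimension $n(n+1)$.\eop

The injectivity is the uniqueness statement of Ref.~\cite{GKS}. The numbers $S$ are matrix elements of the Choi matrix of $\cL$, as used in Ref.~\cite{Wolf}, and equivalent inversion formulas appear in Refs.~\cite{Hall,Kasatkin}. Only injectivity is needed for Results~1 and~2.

\subsection{Invariant Subspaces under Sampling}

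We use one fact about an everywhere convergent power series $f$: the eigenvalues of $f(\bX)$ are the values of $f$ at the eigenvalues of $\bX$. This is seen by putting $\bX$ in triangular form.

\stmt{Lemma 2.} Let $\bX$ be a real or complex square matrix whose eigenvalues satisfy $|\mathrm{Im}\,\lambda|<\pi$. Then $\bX$ and $e^{\bX}$ have the same invariant subspaces.

\prf Invariance under $\bX$ gives invariance under $e^{\bX}$ by the exponential series. For the converse we may work over $\mathbb{C}$, since a real subspace is invariant under a real matrix exactly when its complexification is. Let $V$ be invariant under $e^{\bX}$. We use induction on $\dim V$, the case $V=0$ being trivial.

Choose an eigenvector $\vec v\in V$ of $e^{\bX}$. Its eigenvalue is $e^\lambda$ for some eigenvalue $\lambda$ of $\bX$. With $\bY=\bX-\lambda\id$ and $\varphi(z)=\sum_{k\ge0}z^k/(k+1)!=(e^z-1)/z$, we have
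\begin{equation}\label{eq:factor}
\varphi(\bY)\,\bY\vec v=(e^{\bY}-\id)\vec v=0 .
\end{equation}
The zeros of $\varphi$ are the nonzero integer multiples of $2\pi\im$, whereas the eigenvalues of $\bY$ satisfy $|\mathrm{Im}\,z|<2\pi$. So $\varphi(\bY)$ is invertible, and $\bX\vec v=\lambda\vec v$.

Thus $\bX$ acts on the quotient of the whole space by $\mathbb{C}\vec v$. The induced map has its eigenvalues among those of $\bX$, and its exponential preserves $V/\mathbb{C}\vec v$. By induction the induced map itself preserves $V/\mathbb{C}\vec v$, which means $\bX V\subseteq V$.\eop

The statement of Lemma~2 also follows from the theory of the principal logarithm \cite{Higham}. Testing on eigenvectors is in the spirit of Hautus \cite{Hautus}, and cancelling $\varphi$ is a familiar device, used for instance by Schmoeger \cite{Schmoeger} for commuting exponentials.

The next lemma applies Lemma~2 once to a single system and once to two systems run side by side, a standard construction in realization theory \cite{SontagBook}. It holds for arbitrary real $d\times d$ matrices $\bA,\bA',\bN_k$, whether or not they come from a master equation.

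\stmt{Lemma 3.} Let $\bA$ and $\bA'$ be admissible, and let $\cR$ be the reachable space of the unprimed system.
\begin{itemize}
\item[(a)] The states $\vec x(t_k)$ with $k\le d-1$, taken over all preparations and pulse sequences, span $\cR$.
\item[(b)] If $\bPhi'_c=\bPhi_c$ on $\cR$ for one setting $c$, then $\bA'=\bA$ on $\cR$.
\end{itemize}

\prf (a) By Eq.~\eqref{eq:chain}, these states span the smallest subspace that contains the preparations and is invariant under all $\bPhi_c$. By Lemma~2 we may replace each $\bPhi_c$ by $\bG_c$, which gives $\cR$.

(b) As $\bPhi_c\cR\subseteq\cR$, the diagonal $\{(\vec v,\vec v):\vec v\in\cR\}$ is invariant under
\[
\bPhi_c\oplus\bPhi'_c=e^{\Delta t\,(\bG_c\oplus\bG'_c)} .
\]
The eigenvalues of $\bG_c\oplus\bG_c'$ satisfy Eq.~\eqref{eq:strip}, so by Lemma~2 the diagonal is invariant under $\bG_c\oplus\bG'_c$. Hence $\bG'_c\vec v=\bG_c\vec v$ for all $\vec v\in\cR$. Finally, $\bG'_c-\bG_c=\bA'-\bA$.\eop

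\subsection{Main Identifiability Results}

The numbering of the two results follows Ref.~\cite{Parvaiz}.

\subsubsection{Autonomous Systems}

\stmt{Result 1 (autonomous systems).} Let $m=0$ and let $(\vec\theta,\gamma)$ be admissible. Assume one of the following:
\begin{itemize}
\item[(i)] $\bC$ has full column rank and $\CMl$ has full rank;
\item[(ii)] $\bB$ has full row rank and $\OMl$ has full rank.
\end{itemize}
Then $\bA$ and $(\vec\theta,\gamma)$ are identifiable from the samples $\vec y(t_0),\dots,\vec y(t_{n+1})$ of all preparations.

\prf Suppose that an admissible $\bA'$ gives the same samples. Dropping the index $c=0$, this reads
\begin{equation}\label{eq:same}
\bC\,\bPhi'^{\,k}\,\bB=\bC\,\bPhi^k\,\bB,\qquad 0\le k\le n+1 .
\end{equation}
In case (i), cancel $\bC$. Then $\bPhi'$ and $\bPhi$ agree on the states $\vec x(t_k)$ with $k\le n$, which span $\cR=\R^{n+1}$ by Lemma~3(a). Lemma~3(b) gives $\bA'=\bA$. In case (ii), transpose Eq.~\eqref{eq:same}. This is case (i) for the triple $(\bA^\top,\bC^\top,\bB^\top)$ in place of $(\bA,\bB,\bC)$, and transposition preserves eigenvalues. In both cases Lemma~1 gives $(\vec\theta',\gamma')=(\vec\theta,\gamma)$.\eop

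\subsubsection{Driven Systems}

\stmt{Result 2 (driven systems).} Let there be a single preparation, let $\bC$ have full column rank, and let $(\vec\theta,\gamma)$ be admissible. Then $(\vec\theta,\gamma)$ is identifiable in $\R^n\times\Herm(n)$ from the samples of all pulse sequences if and only if $\CMb$ has full rank. More precisely:
\begin{itemize}
\item[(i)] Any set of pulse sequences identifies $\bA$ and $(\vec\theta,\gamma)$ provided that, for some setting $c$, the states at the start of the intervals with that setting span $\R^{n+1}$.
\item[(ii)] If $\CMb$ has full rank, such a set exists for every $c$. It needs at most $n+1$ sequences, each of at most $n+1$ intervals.
\item[(iii)] If $\CMb$ does not have full rank, there are other admissible parameters, arbitrarily close to $(\vec\theta,\gamma)$, that give the same samples for every pulse sequence.
\end{itemize}

\prf (i) Since $\bC$ is injective, an admissible competitor with the same samples has the same sampled states. So $\bPhi'_c$ and $\bPhi_c$ agree on a spanning set. Those states lie in $\cR$, so $\cR=\R^{n+1}$. Now apply Lemma~3(b) and Lemma~1.

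(ii) By Lemma~3(a), some $n+1$ states, each reached within $n$ intervals, form a basis. Append the setting $c$ to the sequence that reaches each of them.

(iii) Here $\dim\cR\le n$. As the last row of $\bA(\vec\eta,\delta)$ is zero, requiring this matrix to vanish on $\cR$ imposes at most $n\dim\cR\le n^2$ homogeneous linear equations on the $n+n^2$ real unknowns $(\vec\eta,\delta)\in\R^n\times\Herm(n)$. Take a nonzero solution. For small $\epsilon\ne0$, the pair $(\vec\theta+\epsilon\vec\eta,\gamma+\epsilon\delta)$ is admissible. Its generators $\bG'_c$ agree with the $\bG_c$ on $\cR$, which is invariant under them and contains the preparation. The two systems therefore have the same trajectories.\eop

Result~1 and parts (i) and (ii) of Result~2 remain true when the competitors are restricted, for example to $\gamma\succeq0$. If all candidates have real $\gamma$, which includes closed systems, then $\cL(\id)=\sum_{j,k}\gamma_{jk}[F_j,F_k]=0$ and the trace coordinate decouples. The same sufficiency proofs then apply with $d=n$. Part (iii) needs freedom to perturb the parameters, as the next section shows.

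\section{Example: a single qubit}\label{sec:example}

Take $F_j=\sigma_j/\sqrt2$, $H_0=\omega\sigma_z/2$ and $\gamma=0$, with $0<\omega\Delta t<\pi$. Prepare $\rho=(\id+\sigma_x)/2$ and perform full tomography.

Without control, $\cR$ is spanned by $\id$, $\sigma_x$ and $\sigma_y$. By Lemma~3 and the last step of the proof of Result~2(iii), an admissible $\cL'$ gives the same samples exactly when it agrees with $\cL$ on $\cR$, that is, when
\[
\cL'(\rho)=\cL(\rho)+\Tr[\sigma_z\rho]\;\vec q\cdot\vec\sigma,\qquad\vec q\in\R^3 .
\]
Equation~\eqref{eq:inverse} gives
\[
\gamma'_{jk}=\tfrac12\Tr[\sigma_j(\vec q\cdot\vec\sigma)\sigma_k\sigma_z],\qquad
\gamma'=\begin{pmatrix}-q_z&0&q_x\\0&-q_z&q_y\\q_x&q_y&q_z\end{pmatrix},
\]
which is positive semidefinite only for $\vec q=0$. The system is thus identifiable among admissible completely positive models, although the rank condition fails. This is why necessity is stated, here as in Ref.~\cite{Parvaiz}, for Hermitian $\gamma$.

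A drive $H_1=\sigma_x$ adds $\sigma_z$ to $\cR$. If $\Delta t\sqrt{\omega^2+4\alpha^2}<\pi$, Result~2 identifies all twelve parameters from at most four sequences of at most four intervals.

Finally, the strict inequality in Eq.~\eqref{eq:strip} cannot be made weak. At $\omega\Delta t=\pi$, the undriven Hamiltonians $\pm\omega\sigma_z/2$ have the same propagator.

\section{Conclusion}

Below the aliasing limit, generators and propagators have the same invariant subspaces. Together with a trace identity and a count of unknowns, this fact yields both identifiability results of Ref.~\cite{Parvaiz} under their original hypotheses. The proof concerns uniqueness from exact, uniformly spaced samples with a known experimental setup. For estimators, shot noise, calibration errors and irregular sampling we refer to that work.

\end{document}
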